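# Iterated Adversarial Attacks with General Loss Functions: Label Diffusion and Its Generic Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal attack in learner-agnostic adversarial classification is itself a data distribution, so it can be attacked again. We study this iteration for the cost $\mathrm{dist}^2/2\tau$ as $\tau\to0$. For arbitrary data, the distribution of the features moves by only $O(\sqrt\tau)$, whatever the number of attacks. For smooth positive data, we prove that the iterates converge at rate $O(\tau)$ to a diffusion of the labels, for as long as that diffusion is smooth and positive. This covers the cross-entropy, $\alpha$-logarithmic, and quadratic losses. For the cross-entropy the limit is the heat equation weighted by the feature density, and it is valid for all times. For rough labels the adversary can instead tear the data into pieces that never interact again. We show that, for a generic deterministic labeling of the circle, the cross-entropy iterates converge to the heat flow along one sequence of step sizes and remain frozen along another.

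## 1 Introduction

This paper is about the recursion

$$\mu^{n+1}\in\operatorname*{arg\,max}_{\nu}\Big\{R(\nu)-\frac1{2\tau}\mathbf W^2(\mu^n,\nu)\Big\},\qquad n=0,1,2,\dots\tag{1}$$

The feature space is the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$, and the labels are $\mathcal Y=\{1,\dots,K\}$. A *data distribution* is a tuple $\mu=(\mu_i)_{i\in\mathcal Y}$ of nonzero positive measures whose *feature marginal* $\bar\mu:=\sum_i\mu_i$ has mass one. The adversary moves features and keeps labels, so

$$\mathbf W^2(\mu,\nu):=\sum_iW_2^2(\mu_i,\nu_i),$$

which is infinite unless the class masses agree. Given a loss $\ell:\Delta_{\mathcal Y}\times\mathcal Y\to[0,\infty]$, where $\Delta_{\mathcal Y}$ is the probability simplex, $R$ is the Bayes risk

$$R(\nu):=\int h\Big(\frac{d\nu}{d\bar\nu}\Big)d\bar\nu,\qquad h(m):=\inf_{v\in\Delta_{\mathcal Y}}\sum_im_i\,\ell(v,i),\quad m\in\mathbb R_+^K .$$

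We call a maximizer in (1) an *optimal attack* on $\mu^n$, and we call $(\mu^n)_n$ a *trajectory*.

One step of (1) is the adversary's side of the learner-agnostic game of C. A. and N. García Trillos [12], with cost $c(x,z)=\mathrm{dist}(x,z)^2/2\tau$. They identify its value with the least adversarial risk of any classifier, and they rewrite it as a generalized barycenter problem. For the cross-entropy that problem is

$$\min_{\nu,\lambda}\Big\{\lambda(\mathcal X)+\sum_i\mathrm{KL}(\nu_i|\lambda)+\frac1{2\tau}\mathbf W^2(\mu,\nu)\Big\}.\tag{2}$$

The solution $\nu$ of (2) is an object of the same kind as the input $\mu$. We ask what becomes of the data when they are attacked over and over, each time slightly, and each time against a learner who retrains optimally.

There is a formal guess, because (1) is a minimizing movement scheme [4, 14] for $-R$. The usual convergence theory does not apply, however. The functional $R$ is homogeneous of degree one and does not penalize oscillations or holes in the feature marginal. We show that the guess is right for smooth data and that it fails, because of such holes, for typical measurable labels.

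### 1.1 Main results

We use two assumptions on the loss. The function $h$ is always concave and homogeneous of degree one.

**Assumption 1.** The function $h$ is finite and continuous on $\mathbb R_+^K$.

**Assumption 2.** On $(0,\infty)^K$, the function $h$ is smooth and its Hessian has rank $K-1$.

Both hold for the losses in section 1.2. The 0-1 loss satisfies only the first.

Each class can travel a distance of order one in $1/\tau$ steps. Our first result says that these motions cancel almost exactly in the unlabeled data.

**Theorem 3.** Under Assumption 1, every trajectory satisfies, for all $n\ge0$,

$$W_2^2(\bar\mu^n,\bar\mu^0)\le2\tau\big(R(\mu^n)-R(\mu^0)\big)\le2\tau\max_{\Delta_{\mathcal Y}}h .$$

In the limit, then, only the conditional distribution $\eta$ of the label can change. The second result identifies its evolution as

$$\rho\,\partial_t\eta_i+\operatorname{div}\big(\rho\,\eta_i\nabla[\partial_ih(\eta)]\big)=0,\qquad i\in\mathcal Y,\tag{3}$$

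where $\rho$ is the initial feature density.

**Theorem 4.** Let Assumptions 1 and 2 hold. Let $\rho$ be a smooth positive probability density, and let $\eta:[0,t_*]\times\mathcal X\to\Delta_{\mathcal Y}$ be a smooth solution of (3) with positive entries. For every $k$ there are $\tau_0,C>0$ with the following property. If $\tau\le\tau_0$, the trajectory starting from $\mu_i^0=\rho\,\eta_i(0)\,dx$ is unique. For $n\tau\le t_*$ it has a smooth feature density $\rho^n$ and smooth conditional label distribution $\eta^n$, and

$$\|\rho^n-\rho\|_{C^k}+\|\eta^n-\eta(n\tau)\|_{C^k}\le C\tau .$$

**Remark 5.** System (3) is parabolic, by (9) below. Smooth positive initial data therefore give a solution as in Theorem 4 for some $t_*>0$ [2]. For the cross-entropy, $t_*$ is arbitrary.

For the cross-entropy and $\rho\equiv1$, system (3) is the heat equation, which is well posed for all measurable labels. One might therefore expect the smoothness in Theorem 4 to be removable. Our third result shows that it is not, even in the simplest setting.

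Let $d=1$ and $K=2$. For $\theta:\mathcal X\to[0,1]$, write $\mu[\theta]:=((1-\theta)dx,\theta\,dx)$. Let $\mu^n_\tau[\theta]$ be the cross-entropy trajectory starting from $\mu[\theta]$, which is unique by Lemma 11 below. Let $\mathfrak M$ be the space of measurable sets $E$ with $0<|E|<1$, modulo null sets, with the metric $|E\triangle E'|$. It is a Baire space.

**Theorem 6.** For every $E$ in a dense $G_\delta$ subset of $\mathfrak M$, there are sequences $\tau_j\to0$ and $\tau_j'\to0$ such that, for every $t_*<\infty$,

$$\max_{n\tau_j\le t_*}\mathbf W\big(\mu^n_{\tau_j}[\mathbf 1_E],\ \mu[e^{n\tau_j\Delta}\mathbf 1_E]\big)\to0,\qquad \max_{n\tau'_j\le t_*}\mathbf W\big(\mu^n_{\tau'_j}[\mathbf 1_E],\ \mu[\mathbf 1_E]\big)\to0 .$$

In particular, the iteration has no limit as $\tau\to0$.

**Remark 7.** The initial features in Theorem 6 are exactly uniform, so the adversary itself creates the obstruction. When the labels form suitable thin stripes, the first attack gathers the data into islands separated by empty gaps, and no later attack crosses a gap (Proposition 18). The sets $E\times(\mathbb R/\mathbb Z)^{d-1}$ give the same two limits in every dimension.

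### 1.2 Main results for some examples of loss functions

#### 1.2.1 Cross-entropy loss

Let $\ell(v,i)=-\log v_i$.

**Corollary 8 (Heat flow for the cross-entropy loss).** System (3) is

$$\partial_t\eta_i=\rho^{-1}\operatorname{div}(\rho\nabla\eta_i).\tag{4}$$

For smooth positive initial data, Theorem 4 holds for every $t_*$. For $\tau\le\tau_0$ and $0<n\tau\le t_*$, the function $\eta^n$ is an optimal robust classifier for $\mu^{n-1}$. Moreover, with $\mu_i(t):=\rho\,\eta_i(t)dx$,

$$\lim_{\tau\to0}\ \sup_{n\ge0}\mathbf W(\mu^n,\mu(n\tau))=0 .$$

**Remark 9.** Linearity singles out the cross-entropy. Suppose that the one-forms $\omega_i=-\eta_i\,d[\partial_ih(\eta)]$ have constant coefficients on the simplex. Since $\omega_i/\eta_i$ is closed, $\omega_i=c_i\,d\eta_i$. Since $\sum_i\omega_i=0$, the $c_i$ are equal. Thus $h$ is a multiple of the Shannon entropy plus a linear function.

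#### 1.2.2 $\alpha$-logarithmic and quadratic losses

**Corollary 10 (Nonlinear label diffusions).** Theorem 4 applies to the following losses.

1. Let $\ell(v,i)=(1-v_i^{1-\alpha})/(1-\alpha)$ with $\alpha>0$, $\alpha\ne1$, and put $q=1/\alpha$. Then (3) is
$$\rho\,\partial_t\eta_i=\operatorname{div}(\lambda\nabla f_i),\qquad\lambda:=\rho\|\eta\|_q,\qquad f_i:=\eta_i^q/\|\eta\|_q^q .$$
2. Let $\ell(v,i)=|v-e_i|^2$. Then (3) is $\rho\,\partial_t\eta_i=\operatorname{div}\big(\rho\,\eta_i\nabla(2\eta_i-|\eta|^2)\big)$.

In the first case $f$ is the Bayes classifier, and the conductivity $\lambda$ is the density of the Tsallis barycenter in [12, Corollary 19].

### 1.3 Related literature

The one-step problem was related to barycenters in [13] for the 0-1 loss and in [12] for general losses. Kim and Kwon [17] prove uniqueness and stability of optimal attacks for the 0-1 loss. The closest dynamical result that we know is that of Bungert, Laux and Stinson [6]. They iterate a modified version of the learner's binary problem on fixed data and obtain a mean curvature flow. Attacks on a fixed model are interpreted as gradient flows or proximal steps in [23, 24], and ascent-descent dynamics for solving a single game appear in [11]. To our knowledge, the limit of (1) has not been studied.

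Minimizing movements for cross-diffusion systems are analyzed in [7, 9, 16], among others. There the total density is controlled by the energy or fixed by a constraint, and (1) has neither mechanism. Pinning by oscillating energies is a familiar phenomenon [5]. In Theorem 6, by contrast, the energy is translation invariant, and both it and the initial datum are independent of $\tau$.

We borrow several ideas. The centroid condition behind Theorem 3 is classical for Wasserstein barycenters [1] and in rate-distortion theory [21]. Lemma 11 uses the flow interchange technique of [18]. Lemma 14 is a discrete counterpart of the energy estimates for symmetrizable hyperbolic-parabolic systems [15].

### 1.4 Outline

Section 2 proves the three theorems and then the corollaries. Section 3 applies the results to sampled data, and section 4 lists what remains open. The Appendix contains two technical steps in the proof of Theorem 4.

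*Additional notation:* We identify a data distribution with the law of a pair $(X,Y)$. The vector $\mathbf 1\in\mathbb R^K$ has all entries equal to one, and $\Pi$ is the orthogonal projection onto $V:=\mathbf 1^\perp$. Exponentials of vectors are taken entrywise. We write $\|\cdot\|$ for the $L^2$ norm. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2 Proofs

### 2.1 Proof of Theorem 3

We use three standard properties of $R$ under Assumption 1. It is concave. It is weakly upper semicontinuous, by Reshetnyak's theorem [3, Theorem 2.38]. By Jensen's inequality, it does not decrease when the same Markov kernel is applied to every class.

**Lemma 11.** Under Assumption 1, optimal attacks exist. Suppose that $\mu$ has densities $r_i$ with finite entropy $\mathrm{Ent}(\mu):=\sum_i\int r_i\log r_i$. Then its optimal attack $\nu$ is unique and has finite entropy. Moreover, if $\mu^{(j)}\to\mu$ weakly, then optimal attacks on $\mu^{(j)}$ converge weakly to $\nu$.

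*Proof.* Existence follows from compactness. Let $\nu$ be optimal. On the torus, the heat semigroup satisfies [8]

$$\mathbf W^2(\mu,e^{t\Delta}\nu)-\mathbf W^2(\mu,\nu)\le2t\big(\mathrm{Ent}(\mu)-\mathrm{Ent}(e^{t\Delta}\nu)\big).$$

The left side is nonnegative, because $\nu$ is optimal and $R(e^{t\Delta}\nu)\ge R(\nu)$. Letting $t\to0$ and using lower semicontinuity gives $\mathrm{Ent}(\nu)\le\mathrm{Ent}(\mu)$.

Suppose that $\nu$ and $\nu'$ are both optimal. By concavity of $R$, the average of the optimal transport plans from $\mu_i$ to $\nu_i$ and to $\nu_i'$ is again an optimal plan. Since $\mu_i$ has a density, that plan is induced by a map [19]. This forces $\nu_i=\nu_i'$.

Finally, compare an optimal attack on $\mu^{(j)}$ with the competitor obtained by rescaling each $\nu_i$ to the mass of $\mu_i^{(j)}$. The Bayes risks of these competitors converge to $R(\nu)$, because $h$ is continuous. By upper semicontinuity, every limit point of the attacks is optimal for $\mu$, and so it equals $\nu$. ∎

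*Proof of Theorem 3.* Let $(X,Y)\sim\mu^{j-1}$ and $(Z,Y)\sim\mu^j$ be optimally coupled. Write $X=Z+D$, where $D\in\mathbb R^d$ is a measurably chosen shortest vector. Set $Z':=Z+\mathbb E[D|Z]$. Since $Z'$ is a function of $Z$, the Bayes risk of $(Z',Y)$ is at least $R(\mu^j)$. Also,

$$\mathbb E\,\mathrm{dist}(X,Z')^2\le\mathbb E|D|^2-\mathbb E\big|\mathbb E[D|Z]\big|^2 .$$

Optimality of $\mu^j$ therefore gives $\mathbb E[D|Z]=0$.

Let $\kappa_j(z,\cdot)$ be the law of $D$ given $Z=z$. We run these kernels backwards, ignoring the labels. Take $Z_n\sim\bar\mu^n$. For $j=n,\dots,1$, draw $D_j\sim\kappa_j(Z_j,\cdot)$ and set $Z_{j-1}=Z_j+D_j$. Then $Z_j\sim\bar\mu^j$ for all $j$, and $D_n,\dots,D_1$ are martingale differences. Hence

$$W_2^2(\bar\mu^n,\bar\mu^0)\le\mathbb E\Big|\sum_jD_j\Big|^2=\sum_j\mathbb E|D_j|^2=\sum_j\mathbf W^2(\mu^{j-1},\mu^j).$$

Using $\mu^{j-1}$ as a competitor in (1) bounds the $j$-th term by $2\tau(R(\mu^j)-R(\mu^{j-1}))$. The sum telescopes. ∎

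### 2.2 Proof of Theorem 4

We work with log-densities $u:\mathcal X\to\mathbb R^K$. Define

$$P(u):=-\nabla h(e^u),\qquad M(u):=DP(u),\qquad S(u):=\operatorname{diag}(e^u)M(u).$$

By homogeneity, $P$ and $M$ depend only on $w:=\Pi u$, and $M\mathbf 1=0$. We have

$$S(u)=-\operatorname{diag}(e^u)\nabla^2h(e^u)\operatorname{diag}(e^u).$$

Thus $S$ is symmetric, $S\mathbf 1=0$, and $S$ is positive definite on $V$ by Assumption 2.

Given log-densities $u^-$, we look for the next ones as a solution of

$$u_i=u_i^-\circ T_i+\log\det\nabla T_i,\qquad T_i:=\mathrm{id}+\tau\nabla p_i,\qquad p:=P(u).\tag{5}$$

When $\tau\|\nabla^2p_i\|_\infty\le1/2$, the map $T_i$ is a diffeomorphism. Equation (5) then says that $T_i$ pushes $e^{u_i}dx$ to $e^{u_i^-}dx$. We first check that this produces the optimal attack.

**Lemma 12.** Let $u,u^-$ be smooth and satisfy (5), with $\|\nabla^2p_i\|_\infty\le L$ and $\tau L\le1/2$. Put $\mu=e^{u^-}dx$ and $\nu=e^udx$. If $\hat\mu$ has the same class masses as $\mu$, and $\hat\nu$ is an optimal attack on $\hat\mu$, then

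$$\mathbf W(\hat\nu,\nu)\le\frac2{1-\tau L}\mathbf W(\hat\mu,\mu).$$

In particular, $\nu$ is the optimal attack on $\mu$.

*Proof.* Take $(Z,Y)\sim\nu$ and $X=T_Y(Z)$. Couple $(X,Y)$ optimally to $(\hat X,Y)\sim\hat\mu$, and couple the latter optimally to $(\hat Z,Y)\sim\hat\nu$. Lift the points to $\mathbb R^d$ so that $X-Z=\tau\nabla p_Y(Z)$ and so that $\hat X-X$ and $\hat Z-\hat X$ are shortest vectors. Let $D=\hat Z-Z$.

Concavity and homogeneity give $h(m)\le-p(z)\cdot m$, with equality when $m$ is proportional to $e^{u(z)}$. Therefore

$$R(\hat\nu)-R(\nu)\le-\mathbb E[p_Y(\hat Z)-p_Y(Z)]\le-\tfrac1\tau\mathbb E[(X-Z)\cdot D]+\tfrac L2\mathbb E|D|^2 .$$

Using $\nu$ as a competitor for $\hat\nu$ gives

$$R(\hat\nu)-R(\nu)\ge\tfrac1{2\tau}\mathbb E\big[|\hat Z-\hat X|^2-|Z-\hat X|^2\big]=\tfrac1{2\tau}\mathbb E|D|^2+\tfrac1\tau\mathbb E[(Z-\hat X)\cdot D].$$

Together these yield $\frac{1-\tau L}2\mathbb E|D|^2\le\mathbb E[(\hat X-X)\cdot D]$. The Cauchy–Schwarz inequality finishes the proof. ∎

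Fix an integer $k_0>d/2+1$. The next lemma is a contraction argument, proved in Appendix A.

**Lemma 13.** For every $\Lambda$ there are $\tau_0,\Lambda'>0$ such that the following holds. If $u^-$ is smooth, $\|u^-\|_{C^{k_0+3}}\le\Lambda$, and $\tau\le\tau_0$, then (5) has a smooth solution with $\|\Pi u\|_{C^3}+\|u\|_{C^1}\le\Lambda'$.

The main difficulty is to repeat this $1/\tau$ times, since (5) does not smooth the component of $u$ along $\mathbf 1$. We use the energy

$$\mathcal E_s(u):=\sum_{|\gamma|=s}\sum_i\int|\partial^\gamma u_i|^2e^{u_i}dx,$$

whose weights are transported exactly by the maps $T_i$.

**Lemma 14.** For every $s\ge2$ and $\Lambda$ there are $\tau_0,C>0$ such that, for $\tau\le\tau_0$, the solution in Lemma 13 satisfies

$$1+\mathcal E_s(u)\le(1+C\tau)\big(1+\mathcal E_s(u^-)\big).$$

*Proof.* All constants depend only on $s$, $\Lambda$, $d$ and $h$. Let $Q(A):=\log\det(\mathbb I+A)-\operatorname{tr}A$, and let $|\gamma|=s$. Since $w$ is bounded in $C^3$, the Moser estimates recalled in Appendix B give

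$$\|p\|_{H^j}\le C(1+\|w\|_{H^j})\quad(j\le s+2),\qquad\|Q(\tau\nabla^2p_i)\|_{H^s}\le C\tau^2\|p\|_{H^{s+2}},$$

$$\|\partial^\gamma\Delta p-M(w)\Delta\partial^\gamma w\|\le C(1+\|w\|_{H^{s+1}}).$$

The composition estimate (13) in Appendix B gives

$$\|\partial^\gamma(u_i^-\circ T_i)-(\partial^\gamma u_i^-)\circ T_i\|\le C\tau\big(\|u^-\|_{H^s}+\|p\|_{H^{s+1}}\big).$$

Write $U=\partial^\gamma u$, $W=\Pi U$, and $\tilde U_i=(\partial^\gamma u_i^-)\circ T_i$. Applying $\partial^\gamma$ to (5), we obtain

$$U-\tau M\Delta W=\tilde U+\tau g_\gamma.\tag{6}$$

Set

$$N:=1+\|u\|_{H^s}+\|u^-\|_{H^s},\qquad\mathcal D^2:=\sum_\gamma\|\nabla\partial^\gamma w\|^2,\qquad G:=\sum_\gamma\|g_\gamma\|.$$

The preceding estimates say that $G\le C(N+\mathcal D+\tau\|w\|_{H^{s+2}})$.

The last term is controlled by the equation itself. Since $M$ is uniformly injective on $V$, (6) gives $\tau\|w\|_{H^{s+2}}\le C(N+\tau G)$. For small $\tau$ we conclude that $G\le C(N+\mathcal D)$.

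Now multiply the $i$-th row of (6) by $e^{u_i}U_i$, integrate, and sum over $i$. Because $S$ is symmetric, kills $\mathbf 1$, and has bounded gradient,

$$-\int U\cdot S\Delta W=-\int W\cdot S\Delta W\ge c\|\nabla W\|^2-C\|W\|\|\nabla W\|.$$

The change of variables $T_i$ gives $\int\tilde U_i^2e^{u_i}=\int|\partial^\gamma u_i^-|^2e^{u_i^-}$. Using $U_i\tilde U_i\le\frac12(U_i^2+\tilde U_i^2)$ and summing over $\gamma$, we get

$$\tfrac12\mathcal E_s(u)+c\tau\mathcal D^2\le\tfrac12\mathcal E_s(u^-)+C\tau N(N+\mathcal D).$$

Young's inequality absorbs $\mathcal D$. Since $N^2\le C(1+\mathcal E_s(u)+\mathcal E_s(u^-))$, the claim follows. ∎

*Proof of Theorem 4.* Uniqueness follows from Lemma 11. By Sobolev embedding, it suffices to prove the estimate in $H^k$ for each $k>k_0+3+d/2$. Fix $s>k+4+d/2$, and set

$$\Lambda:=1+\sup_{t\le t_*}\|\log(\rho\,\eta(t))\|_{C^{k_0+3}}.$$

We construct the trajectory inductively with Lemma 13. Suppose that $u^0,\dots,u^n$ have been constructed with $C^{k_0+3}$ norms at most $\Lambda$, and that $(n+1)\tau\le t_*$. For small $\tau$, Lemmas 12 and 13 give the log-densities $u^{n+1}$ of $\mu^{n+1}$. By Lemma 14, the functions $u^0,\dots,u^{n+1}$ are bounded in $H^s$, and hence in $C^{k+4}$. This bound and all constants below are independent of $n$ and $\tau$.

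**Step 1: the feature density.** Let $r^j=e^{u^j}$ and $p^j=P(u^j)$. For $j\le n$, expand

$$r_i^{j+1}=r_i^j(x+\tau\nabla p_i^{j+1})\det(\mathbb I+\tau\nabla^2p_i^{j+1})$$

in $\tau$. This gives $r_i^{j+1}-r_i^j=\tau\operatorname{div}(r_i^j\nabla p_i^{j+1})+O(\tau^2)$ in $C^{k+2}$. Consequently

$$r_i^{j+1}-r_i^j=\tau\operatorname{div}(r_i^{j+1}\nabla p_i^{j+1})+O(\tau^2)\quad\text{in }C^{k+1}.\tag{7}$$

We have $\sum_ir_i\nabla p_i=\mathbf 1^\top S\nabla u=0$. Summing (7) over $i$ therefore gives $\rho^{j+1}-\rho^j=O(\tau^2)$, and so $\rho^{j+1}-\rho=O(\tau)$, both in $C^{k+1}$.

**Step 2: the labels.** Let $\mathsf a(\eta):=-\operatorname{diag}(\eta)\nabla^2h(\eta)$. By (7) and Step 1,

$$\eta^{j+1}-\eta^j=\tau\rho^{-1}\operatorname{div}\big(\rho\,\mathsf a(\eta^{j+1})\nabla\eta^{j+1}\big)+O(\tau^2)\quad\text{in }C^k.$$

The values $\eta(j\tau)$ satisfy the same relation, by (3). Put $\eta^*=\eta((j+1)\tau)$. The $V$-valued errors $\delta^j:=\eta^j-\eta(j\tau)$ thus satisfy

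$$\delta^{j+1}-\delta^j=\tau\,\mathsf a(\eta^*)\Delta\delta^{j+1}+\tau g,\qquad\|g\|_{H^k}\le C(\|\delta^{j+1}\|_{H^{k+1}}+\tau).\tag{8}$$

The kernel of $\nabla^2h(\eta^*)$ is spanned by $\eta^*\notin V$. Hence

$$\xi\cdot\operatorname{diag}(\eta^*)^{-1}\mathsf a(\eta^*)\xi=-\xi\cdot\nabla^2h(\eta^*)\xi\ge c|\xi|^2,\qquad\xi\in V.\tag{9}$$

Let $F_j:=\sum_{|\gamma|\le k}\sum_i\int|\partial^\gamma\delta_i^j|^2/\eta_i(j\tau)$. Apply $\partial^\gamma$ to (8) and test with $\operatorname{diag}(\eta^*)^{-1}\partial^\gamma\delta^{j+1}$. By (9),

$$F_{j+1}+c\tau\|\nabla\delta^{j+1}\|_{H^k}^2\le(1+C\tau)F_j+C\tau\|\delta^{j+1}\|_{H^k}\big(\|\delta^{j+1}\|_{H^{k+1}}+\tau\big).$$

Young's inequality gives $F_{j+1}\le(1+C\tau)F_j+C\tau^3$. Since $F_0=0$, we obtain $\|\delta^{n+1}\|_{H^k}\le C\tau$.

Finally, $H^k\subset C^{k_0+3}$, so the two steps imply $\|u^{n+1}\|_{C^{k_0+3}}\le\Lambda$ for small $\tau$. This closes the induction. ∎

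### 2.3 Proof of Theorem 6

In this section the loss is the cross-entropy, and the feature space is a torus of any size or a compact interval. Problem (1) is homogeneous in the total mass, so we normalize masses without comment.

Consider a triple $(X,Y,Z)$ with $(X,Y)\sim\mu$. A *certificate* for it is a tuple of continuous positive functions $f_i$ with $\sum_if_i\le1$ such that, almost surely,

$$\mathbb P(Y=i\,|\,Z)=f_i(Z)\ \text{ for all }i,\qquad Z\in\operatorname*{arg\,min}_z\ f_Y(z)e^{c(X,z)}.\tag{10}$$

**Lemma 15.** If a triple has a certificate, then the law $\nu$ of $(Z,Y)$ is an optimal attack on $\mu$. Conversely, every optimal attack, optimally coupled to $\mu$, has a certificate of the form

$$f_i(z)=\max_{x\in\operatorname{spt}\mu_i}\psi_i(x)e^{-c(x,z)},\tag{11}$$

where the $\psi_i$ are continuous and positive, and $f_Y(Z)=\psi_Y(X)e^{-c(X,Z)}$ almost surely.

*Proof.* Let $(X,Y,Z')$ be another triple, and let $\nu'$ be the law of $(Z',Y)$. Gibbs' inequality and (10) give

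$$R(\nu')-\mathbb Ec(X,Z')\le\mathbb E[-\log f_Y(Z')-c(X,Z')]\le\mathbb E[-\log f_Y(Z)-c(X,Z)]=R(\nu)-\mathbb Ec(X,Z).$$

This proves the first claim.

For the converse we use the duality in [12, Theorems 3 and 7]. For the cross-entropy, it states that the value of (1) equals the infimum of $-\sum_i\int\log\psi_i\,d\mu_i$ over continuous positive $\psi_i$ whose transforms (11) satisfy $\sum_if_i\le1$.

This infimum is attained. Replacing $\psi_i$ by $\min_zf_i(z)e^{c(\cdot,z)}$ preserves feasibility, does not increase the objective, and makes $\log\psi_i$ Lipschitz with a uniform constant. Along a minimizing sequence, these functions are nonpositive and have bounded integrals. The Arzelà–Ascoli theorem applies.

For a minimizer $\psi$ and an optimal triple, equality holds throughout

$$R(\nu)-\mathbb Ec(X,Z)\le\mathbb E[-\log f_Y(Z)-c(X,Z)]\le\mathbb E[-\log\psi_Y(X)].$$

The two equality cases give all the remaining assertions. ∎

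From now on $K=2$. Optimal attacks obey a maximum principle.

**Lemma 16.** Let $\nu$ be an optimal attack on $\mu$. If $\mu_2\ge\kappa\mu_1$, then $\nu_2\ge\kappa\nu_1$. The same holds with the classes exchanged.

*Proof.* Take a certificate $f$, and let $\Gamma_i(x)$ be the set of minimizers of $f_ie^{c(x,\cdot)}$. If $z\in\Gamma_1(x)$ and $z'\in\Gamma_2(x)$, multiplying the two minimality inequalities gives $(f_2/f_1)(z')\le(f_2/f_1)(z)$.

Let $O=\{f_2<\kappa f_1\}$, and let $O'$ be the $\sigma$-compact set of points $x$ for which $\Gamma_1(x)$ meets $O$. For $x\in O'$ we have $\Gamma_2(x)\subset O$. Hence

$$\nu_2(O)\ge\mu_2(O')\ge\kappa\mu_1(O')\ge\kappa\nu_1(O).$$

Since $\nu_i=f_i\bar\nu$, this forces $\bar\nu(O)=0$. ∎

We now rescale space so that $c(x,z)=(x-z)^2/2$. A *block* is an interval $[0,a+b]$ carrying Lebesgue measure, labeled 1 on $[0,a]$ and 2 on $[a,a+b]$. The next lemma constructs an attack that moves a block onto a smaller interval, its *island*. Two boundary values of the certificate can be prescribed, which will let us join blocks together.

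**Lemma 17.** Let $J\subset(0,1)$ be a compact interval. Suppose that $B\in J$ and that $\sigma:=A+B-1$ is positive and small enough. Then there are lengths $a,b$ depending continuously on $(A,B)$, a closed interval $I\subset(0,a+b)$, continuous nondecreasing maps $T_1:\mathbb R\to[0,a]$ and $T_2:\mathbb R\to[a,a+b]$, and positive functions $f_1,f_2$ on $\mathbb R$, such that:

1. $(\log f_i)'(z)=T_i(z)-z$, and $f_1+f_2\le1$ with equality on $I$.
2. Each $T_i$ maps $I$ diffeomorphically onto its target. On $I$ we have $T_i'\asymp1$, $\ T_2'/T_1'=f_2/f_1$, and $f_2=B+O(\sigma)$.
3. To the left of $I$, $f_1(z)=Ae^{-z^2/2}$. To the right of $I$, $f_2(z)=Be^{-(z-a-b)^2/2}$.
4. The numbers $a$, $b$, $|I|$, and the distances from $I$ to $0$ and to $a+b$, are all $\asymp\sqrt\sigma$.

The constants depend only on $J$.

*Proof.* For parameters $(y_0,\varepsilon)$, consider on $0\le s\le1$ the system

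$$\xi'=\frac y{1-y},\qquad y'=\frac{\varepsilon y(\xi-s)\big((1-y)^2+y^2\big)}{1-\varepsilon y(1-y)(\xi-s)^2},\qquad\xi(0)=1,\quad y(0)=y_0 .$$

With $\zeta:=(1-y)s+y\xi$, the second equation is equivalent to $y'=\varepsilon y(1-y)(\xi-s)\zeta'$.

At $\varepsilon=0$ the solution is $y\equiv y_0$ and $\xi=1+sy_0/(1-y_0)$. For parameters near $J\times\{0\}$, the solution therefore exists and depends smoothly on them. It satisfies $y=y_0+O(\varepsilon)$, and $\xi-s$, $\xi'$, $\zeta'$ are all $\asymp1$.

For $\varepsilon>0$, set $a=\sqrt\varepsilon$, $b=a(\xi(1)-1)$, and $I=a\zeta([0,1])=[ay_0,\ a+y(1)b]$. At the point $z=a\zeta(s)$, define

$$T_1=as,\qquad T_2=a\xi(s),\qquad f_1=1-y(s),\qquad f_2=y(s).$$

The differential equations give $T_2'/T_1'=f_2/f_1$ and $(\log f_i)'=T_i-z$ on $I$. Extend each $T_i$ by constants, and extend $f_i$ by solving the last equation on $\mathbb R$.

Let $z_0$ be an endpoint of $I$, and let $z_0+r$ lie beyond it. Since $\sum_if_i(z_0)T_i(z_0)=z_0$, Hoeffding's lemma gives, for small $\varepsilon$,

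$$\sum_if_i(z_0+r)=e^{-r^2/2}\sum_if_i(z_0)e^{r(T_i(z_0)-z_0)}\le e^{-r^2/2+r^2(a+b)^2/8}\le1 .$$

Property 3 holds with

$$A=(1-y_0)e^{\varepsilon y_0^2/2},\qquad B=y(1)\,e^{\varepsilon(1-y(1))^2(\xi(1)-1)^2/2}.$$

The smooth map $(y_0,\varepsilon)\mapsto(B,A+B-1)$ is the identity on $\{\varepsilon=0\}$. There we have $\partial_\varepsilon y(1)>0$, and hence $\partial_\varepsilon(A+B)>0$. The map is thus a diffeomorphism between neighborhoods of $J\times\{0\}$. Its inverse satisfies $\varepsilon\asymp\sigma$ and $y_0=B+O(\sigma)$, which gives the remaining claims. ∎

**Proposition 18 (Frozen labelings).** Let $\theta:\mathbb R/\mathbb Z\to(0,1)$ be smooth, and let $\beta>0$. There are a function $\tilde\theta$ with $\|\tilde\theta-\theta\|_\infty\le\beta$, finite unions of intervals $E_N$, and step sizes $\tau_N\to0$ such that $\mathbf 1_{E_N}\to\tilde\theta$ weakly-$*$ in $L^\infty$ and

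$$\sup_{n\ge0}\mathbf W\big(\mu^n_{\tau_N}[\mathbf 1_{E_N}],\ \mu[\mathbf 1_{E_N}]\big)\le\sqrt{\tau_N}.$$

*Proof.* Let $J$ contain the range of $\theta$. We first fix a small $\sigma>0$ and then take $N$ large. The constants $c,C$ depend only on $J$.

**Step 1: the labeling.** Let $l(B)$ be the length of the block with parameters $(1+\sigma-B,B)$. Define a homeomorphism of the circle by

$$\chi(x):=\int_0^x\frac{dx'}{l(\theta(x'))}\Big/\int_0^1\frac{dx'}{l(\theta(x'))}.$$

For $j\in\mathbb Z/N$, set $B_j=\theta(\chi^{-1}(j/N))$ and $A_j=1+\sigma-B_j$. For $j=0,\dots,N-1$ in turn, lay down the block $(A_j,B_j)$ and then the mirror image of the block $(A_{j+1},B_j)$. The latter block exists because $A_{j+1}+B_j-1=\sigma+O(1/N)$.

The $2N$ blocks form a circle of length $L_N\to\infty$. Consecutive blocks meet in the same class, and they have the same boundary value for that class. Rescale the circle to length one, let $E_N$ be the set labeled 2, and put $\tau_N=L_N^{-2}$.

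By Riemann sums, the $j$-th pair of blocks lies at $\chi^{-1}(j/N)+o(1)$. Hence $\mathbf 1_{E_N}$ converges weakly-$*$ to the function $\tilde\theta$ obtained by evaluating $b/(a+b)$ at $(1+\sigma-\theta,\theta)$. Property 2 gives $\tilde\theta=\theta+O(\sigma)$.

We will show that no mass ever leaves its block. This suffices, because each block has length at most one before rescaling. We work before rescaling, lift periodically to $\mathbb R$, and index the blocks by $k\in\mathbb Z$.

**Step 2: the first attack.** Let $I_k$, $T_i^k$, $f_i^k$ be the objects of Lemma 17 placed on block $k$. Define $f_i:=\max_kf_i^k$. The ratio $f_i^{k+1}/f_i^k$ is nondecreasing, since its logarithmic derivative is $T_i^{k+1}-T_i^k\ge0$.

Consider the closed gap between $I_k$ and $I_{k+1}$. Let $i$ be the class in which the two blocks meet, and let $i'$ be the other class. By property 3, $f_i^k=f_i^{k+1}$ on the gap. At the left end of the gap,

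$$f_{i'}^{k+1}\le1-f_i^{k+1}=1-f_i^k=f_{i'}^k,$$

and the reverse inequality holds at its right end. So, for both classes, $f^{k+1}\le f^k$ to the left of the gap and $f^{k+1}\ge f^k$ to its right.

It follows that $f=f^k$ on $I_k$, and that $f=\max(f^k,f^{k+1})$ on the gap. Since the $i$-th components agree on the gap, $f_1+f_2\le1$ everywhere.

Now send class $i$ of block $k$ to $I_k$ by the inverse of $T_i^k$. By property 2, the resulting conditional label distribution is $f$. By property 1, the function $\log f_i^k+(\cdot-x)^2/2$ is convex, and it is minimal at the point $z\in I_k$ with $T_i^k(z)=x$. This point also minimizes $\log f_i+(\cdot-x)^2/2$, because $f_i\ge f_i^k$ with equality at $z$. Thus $f$ is a certificate, and this attack is $\mu^1$.

**Step 3: an isolated island becomes nearly homogeneous.** Let $\omega^1$ be the restriction of $\mu^1$ to an island $I$. Let $\omega^2,\omega^3,\dots$ be a trajectory starting from it, with feature space $I$. Put $\kappa=b/a$. By property 2 and Lemma 16,

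$$d\omega_2^n/d\omega_1^n=\kappa e^{O(\sigma)}\qquad(n\ge1).$$

Let $F_i$ and $G_i$ be the distribution functions of the normalizations of $\omega_i^1$ and $\omega_i^2$. Then

$$|F_1-F_2|+|G_1-G_2|\le C\sigma,\qquad F_i'\ge c/\sqrt\sigma\ \text{ on }I.$$

Take a certificate (11) for the step from $\omega^1$ to $\omega^2$. The function

$$\log f_i(z)+z^2/2=\max_{x\in I}\{xz+\log\psi_i(x)-x^2/2\}$$

is convex. On $\{Y=i\}$, the point $X$ is almost surely a subgradient of it at $Z$. Let $x_i(z)\in I$ be its derivative, where that exists. On $\{Y=i\}$, monotonicity shows that $Z<z$ implies $X\le x_i(z)$, and that $Z>z$ implies $X\ge x_i(z)$. Hence $F_i(x_i(z))=G_i(z)$ for almost every $z$.

It follows that $|F_1(x_1)-F_1(x_2)|\le C\sigma$, and so

$$|(\log(f_2/f_1))'|=|x_2-x_1|\le C\sigma^{3/2}.$$

Since $|I|\le C\sqrt\sigma$, the function $\log(f_2/f_1)$ oscillates by at most $C\sigma^2$ on $I$. The ratio $f_2/f_1=d\omega_2^2/d\omega_1^2$ has $\omega_1^2$-average $\kappa$. Using Lemma 16 again, we get

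$$d\omega_2^n/d\omega_1^n=\kappa e^{O(\sigma^2)}\qquad\text{uniformly in }n\ge2 .$$

Let $\phi=(a,b)/(a+b)$. Fix $n\ge1$, and take a certificate (11) for the step from $\omega^n$ to $\omega^{n+1}$. The two classes of $\omega^n$ have the same support $\Sigma$. Almost surely,

$$\psi_Y(X)\ge f_Y(Z)\ge\phi_Ye^{-C\sigma^2}.$$

By continuity, $\psi_i\ge\phi_ie^{-C\sigma^2}$ on $\Sigma$. On $\Sigma$ we also have $\psi_1+\psi_2\le f_1+f_2\le1$, which gives the matching upper bounds $\psi_i\le\phi_ie^{C\sigma^2}$.

Extend $f$ to $\mathbb R$ by (11). The inequality $f_1+f_2\le1$ persists, because both functions decrease away from $I$. We have shown that

$$\Big|\log f_i(z)-\log\phi_i+\tfrac12\mathrm{dist}(z,\Sigma)^2\Big|\le\delta:=C\sigma^2,\qquad z\in\mathbb R,\tag{12}$$

with $\delta$ independent of $n$ and of the island.

**Step 4: the islands do not interact.** Consecutive islands are at distance at least $g:=c\sqrt\sigma$. Choose $\sigma$ so small that $\delta\le g^2/32$. Then take $N$ so large that the class proportions of consecutive blocks satisfy $|\log\phi_i^{k+1}-\log\phi_i^k|\le\delta$. This is possible because $a$ and $b$ are continuous in $(A,B)$.

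Fix $n\ge1$. Let $f^k$ and $\Sigma_k$ now denote the certificate and the support from Step 3 on island $k$. Set $f_i:=\max_kf_i^k$. By (12), this is locally a finite maximum. We claim that $f_1+f_2\le1$.

Given $z$, put $d_j=\mathrm{dist}(z,\Sigma_j)$, and let $k$ minimize $d_k$. For $r=|j-k|\ge1$ we have $d_j+d_k\ge rg$. There are two cases.

- If $d_k\le g/4$, then $d_j^2-d_k^2\ge rg^2/2$. By (12),
$$\log(f_i^j/f_i^k)(z)\le(r+2)\delta-rg^2/4\le0 .$$
Hence $f(z)=f^k(z)$.
- If $d_k>g/4$, then $\log(f_i^k(z)/\phi_i^k)\le\delta-g^2/32\le0$. Also $d_j\ge rg/2$, so
$$\log(f_i^j(z)/\phi_i^k)\le(r+1)\delta-r^2g^2/8\le0 .$$
Hence $f_i(z)\le\phi_i^k$.

This proves the claim. At almost every destination $Z$ of the attack on island $k$, we have $\sum_if_i^k(Z)=1$, and therefore $f(Z)=f^k(Z)$. Since $f\ge f^k$ everywhere, both conditions in (10) pass from $f^k$ to $f$.

So $f$ certifies the union of the isolated attacks. By induction and Lemma 11, the trajectory is the union of the isolated trajectories. No mass leaves its block. ∎

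*Proof of Theorem 6.* For $j\in\mathbb N$ and $\tau>0$, define

$$\mathsf H_{j,\tau}(\theta):=\max_{n\tau\le j}\mathbf W(\mu_\tau^n[\theta],\mu[e^{n\tau\Delta}\theta]),\qquad\mathsf F_{j,\tau}(\theta):=\max_{n\tau\le j}\mathbf W(\mu_\tau^n[\theta],\mu[\theta]).$$

By Lemma 11, both are weakly-$*$ continuous on $\{0\le\theta\le1,\ 0<\int\theta<1\}$. The following sets are therefore open in $\mathfrak M$:

$$\mathcal U_j:=\bigcup_{\tau<1/j}\{E:\mathsf H_{j,\tau}(\mathbf 1_E)<1/j\},\qquad\mathcal V_j:=\bigcup_{\tau<1/j}\{E:\mathsf F_{j,\tau}(\mathbf 1_E)<1/j\}.$$

We show that they are dense. Given $E$, choose a smooth $\theta$ with values in $(0,1)$ that is close to $\mathbf 1_E$ in $L^1$. Observe that weak-$*$ convergence $\mathbf 1_{E_N}\to\vartheta$ implies $|E_N\triangle E|\to\|\vartheta-\mathbf 1_E\|_{L^1}$.

By Theorem 4, applied to the heat equation, $\mathsf H_{j,\tau}(\theta)<1/j$ for some $\tau<1/j$. Take any sets $E_N$ with $\mathbf 1_{E_N}\to\theta$ weakly-$*$. For large $N$ they belong to $\mathcal U_j$ and are close to $E$. Likewise, the sets given by Proposition 18 with small $\beta$ eventually belong to $\mathcal V_j$ and are close to $E$.

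By Baire's theorem, $\bigcap_j(\mathcal U_j\cap\mathcal V_j)$ is a dense $G_\delta$. Each of its elements has the two required sequences. ∎

A certificate on the circle, viewed as a function of the first coordinate, also certifies the product attack on a higher-dimensional torus. This proves the last assertion of Remark 7.

### 2.4 Proofs of Section 1.2

*Proof of Corollary 8.* Here $h(m)=-\sum_im_i\log(m_i/\sum_jm_j)$ satisfies both assumptions, and $\partial_ih(\eta)=-\log\eta_i$. This gives (4). Equation (4) is linear and uniformly parabolic, so its solution is smooth and positive for all times.

In (5) we have $p_i=\log\eta_i^n$. The function $p_i+|\cdot-x|^2/2\tau$ is convex on $\mathbb R^d$, with its minimum at $T_i^{-1}(x)$. So $\eta^n$ is a certificate for the $n$-th attack. The first display in the proof of Lemma 15 then shows that its adversarial risk equals the value of the game. The convergence uniformly in $n$ is a special case of Proposition 19 below. ∎

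*Proof of Corollary 10.* In the first case, Hölder's inequality (reversed if $\alpha>1$) gives $h(m)=(\sum_im_i-\|m\|_q)/(1-\alpha)$. Thus $\partial_ih(\eta)=(1-f_i^{1-\alpha})/(1-\alpha)$, and

$$-\eta_i\nabla[\partial_ih(\eta)]=\eta_if_i^{-\alpha}\nabla f_i=\|\eta\|_q\nabla f_i .$$

In the second case, $h(m)=\sum_im_i-|m|^2/\sum_im_i$, and $\partial_ih(\eta)=1-2\eta_i+|\eta|^2$. In both cases $h$ is continuous on $\mathbb R_+^K$ and smooth in its interior, where the kernel of $\nabla^2h(m)$ is spanned by $m$. ∎

## 3 Applications

The dual problems of [12] are designed for empirical measures, to which Theorem 4 does not apply directly. Lemma 12 lets us reach them when $\tau$ decreases slowly enough.

**Proposition 19.** Let the loss be the cross-entropy, let $\mu^0$ be smooth and positive, and let $\mu(t)$ be as in Corollary 8. Suppose that $\hat\mu_\tau^0$ has the same class masses as $\mu^0$, and that

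$$\tau\log\mathbf W(\hat\mu_\tau^0,\mu^0)\to-\infty\qquad\text{as }\tau\to0.$$

Then any trajectories $\hat\mu_\tau^n$ satisfy $\sup_{n\ge0}\mathbf W(\hat\mu_\tau^n,\mu(n\tau))\to0$.

*Proof.* Fix $t_*$ and let $n_*=\lfloor t_*/\tau\rfloor$. By Theorem 4 and Lemma 12,

$$\mathbf W(\hat\mu_\tau^n,\mu^n)\le C2^n\,\mathbf W(\hat\mu_\tau^0,\mu^0)=o(\sqrt\tau)\qquad\text{uniformly in }n\le n_* .$$

Together with Theorem 4, this settles $n\le n_*$.

For $n>n_*$, we use that $R$ increases along trajectories, and we take $\mu^{n_*}$ as a competitor at step $n_*+1$. This gives

$$R(\hat\mu_\tau^n)\ge R(\mu^{n_*})-o(1)=R(\mu(t_*))-o(1).$$

Let $\pi$ be the vector of class masses. The quantity $h(\pi)-R(\nu)$ is the relative entropy of $\nu$ with respect to $(\pi_i\bar\nu)_i$. By Pinsker's inequality and Theorem 3,

$$\limsup_{\tau\to0}\ \sup_{n>n_*}\mathbf W\big(\hat\mu_\tau^n,(\pi_i\rho\,dx)_i\big)\le C\big(h(\pi)-R(\mu(t_*))\big)^{1/4},$$

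where $C$ depends only on $d$. The solution of (4) converges uniformly to $\pi$ as $t\to\infty$. Letting $t_*\to\infty$ finishes the proof. ∎

For example, draw $N$ independent samples from each class, and give each sample of class $i$ the weight $\pi_i/N$. The expected $\mathbf W$-distance to $\mu^0$ is at most a constant times a negative power of $N$ [10]. So if $\tau\to0$ and $\tau\log N\to\infty$, the iterated attacks on the sample converge in probability to the solution of (4), uniformly in time.

## 4 Conclusions

Repeated optimal attacks with a quadratic cost barely change the unlabeled data. On smooth data they act as a diffusion of the labels, with a mobility determined by the loss. For the cross-entropy this diffusion eventually erases all label information. On rough data, an adversary that is optimal at each step can disconnect the support and thereby stop its own progress.

Several questions remain open. Our results do not decide whether the heat flow is the limit for deterministic labels with a smooth interface. They do not identify a limit for the 0-1 loss. We also do not know whether a number of samples polynomial in $1/\tau$ suffices in section 3.

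## Appendix A. Proof of Lemma 13

The right side of (5) depends on $u$ only through $w=\Pi u$. It therefore suffices to solve the projection of (5) onto $V$ and then to define $u$ by that right side. Let $w^-=\Pi u^-$. For $V$-valued $z$, put

$$\|z\|_*:=\|z\|_{H^{k_0}}+\tau\|z\|_{H^{k_0+2}}.$$

By interpolation, $\|z\|_{H^{k_0+j}}\le C\tau^{-j/2}\|z\|_*$ for $j=0,1,2$.

**Step 1: the linear problem.** Let $\mathcal Lz:=z-\tau\Pi M(w^-)\Delta z$. On $V$ we have $\Pi M=\mathsf D\,S(u^-)$, where $\mathsf D:=\Pi\operatorname{diag}(e^{-u^-})|_V$ is symmetric and positive definite. Thus $\mathsf D^{-1}\mathcal L=\mathsf D^{-1}-\tau S\Delta$. Its quadratic form is at least

$$c\|z\|^2+c\tau\|\nabla z\|^2-C\tau\|z\|\|\nabla z\|,$$

which is coercive for small $\tau$. By the Lax–Milgram theorem, $\mathcal Lz=g$ has a unique solution, and $\|z\|\le C\|g\|$.

The equation can be written as $\tau\Delta z=(\mathsf DS)^{-1}(z-g)$. This gives $\tau\|z\|_{H^2}\le C\|g\|$, and it shows that $z\in H^{k_0+2}$ when $g\in H^{k_0}$. Applying these bounds to the derivatives of $z$ yields

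$$\|z\|_*\le C\|g\|_{H^{k_0}}+C\tau\|z\|_{H^{k_0+1}}.$$

The last term is at most $C\sqrt\tau\|z\|_*$ and can be absorbed. Hence $\|\mathcal L^{-1}g\|_*\le C(\Lambda)\|g\|_{H^{k_0}}$.

**Step 2: the fixed point.** Substitute $w=w^-+\tau z$, and let $Q$ be as in the proof of Lemma 14. The projected equation becomes $\mathcal Lz=\Pi\mathcal N(z)$, where

$$\mathcal N(z):=\mathcal G+(M(w)-M(w^-))\Delta w+\big(\tau^{-1}Q(\tau\nabla^2p_i)\big)_i,$$

$$\mathcal G:=\Big(\int_0^1\nabla u_i^-(x+t\tau\nabla p_i)\cdot\nabla p_i\,dt\Big)_i+M(w^-)\Delta w^-+\sum_jD^2P(w)[\partial_jw,\partial_jw].$$

The term $\mathcal G$ is a function of $(x,w,\nabla w)$ whose derivatives up to order $k_0+1$ are locally bounded in terms of $\Lambda$. We have $\|\mathcal N(0)\|_{H^{k_0}}\le C(\Lambda)$.

On a ball $\|z\|_*\le r$, the function $w$ is bounded in $H^{k_0+2}$, and $\|w-w^-\|_{H^{k_0}}\le\tau r$. Changing $z$ by $z'$ changes $w$ by at most $C\tau^{1-j/2}\|z'\|_*$ in $H^{k_0+j}$. Recall that $H^{k_0}$ is an algebra and that $Q$ vanishes to second order at zero. As maps from the ball to $H^{k_0}$, the three terms of $\mathcal N$ therefore have Lipschitz constants $C\sqrt\tau$, $C\tau$, and $C\tau$, with $C=C(\Lambda,r)$.

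Choose $r$ large in terms of $\Lambda$, and then $\tau_0$ small. The map $\mathcal L^{-1}\Pi\mathcal N$ is then a contraction of the ball. Its fixed point gives $w$ bounded in $H^{k_0+2}\subset C^3$, and (5) bounds $u$ in $C^1$.

**Step 3: smoothness.** The linearization of the equation for $w$ has principal symbol

$$\tau\,\Pi\operatorname{diag}\big(e^{-u_i}\,\xi\cdot(\nabla T_i)^{-1}\xi\big)\,S(u)\quad\text{on }V.$$

For $\xi\ne0$ this is a product of two positive definite operators, so it is invertible. A $C^3$ solution of a smooth nonlinear elliptic system of second order is smooth [20, §6.8]. Hence $w$ and $u$ are smooth. ∎

## Appendix B. Calculus inequalities

We use the following Moser estimates [22, Chapter 13, §3]. For smooth $\Phi$ and $|\gamma|=j$,

$$\|fg\|_{H^j}\le C(\|f\|_\infty\|g\|_{H^j}+\|f\|_{H^j}\|g\|_\infty),\qquad\|\Phi(f)-\Phi(0)\|_{H^j}\le C(\|f\|_\infty)\|f\|_{H^j},$$

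$$\|\partial^\gamma(fg)-f\partial^\gamma g\|\le C(\|\nabla f\|_\infty\|g\|_{H^{j-1}}+\|f\|_{H^j}\|g\|_\infty).$$

In Lemma 14, the last one is applied with $j=s+1$, $f=M(w)$, and $g=\nabla w$.

We also need the following estimate. If $T=\mathrm{id}+v$ with $\|\nabla v\|_\infty\le1/2$, and $|\gamma|=s\ge2$, then

$$\|\partial^\gamma(g\circ T)-(\partial^\gamma g)\circ T\|\le C\big(\|\nabla v\|_\infty\|g\|_{H^s}+\|\nabla g\|_\infty\|v\|_{H^s}\big).\tag{13}$$

By the chain rule, the difference is a sum of terms

$$(\nabla^jg\circ T)\,\nabla^{a_1}v\cdots\nabla^{a_r}v,\qquad1\le r\le j,\quad a_l\ge1,\quad(j-1)+\sum_l(a_l-1)=s-1 .$$

Composition with $T$ is uniformly bounded on every $L^p$. We apply Hölder's inequality, and then the Gagliardo–Nirenberg inequality

$$\|\nabla^a\varphi\|_{L^{2(s-1)/a}}\le C\|\varphi\|_\infty^{1-a/(s-1)}\|\varphi\|_{H^{s-1}}^{a/(s-1)}$$

with $\varphi=\nabla g$ and $\varphi=\nabla v$. Writing $\vartheta=(j-1)/(s-1)$, we find that each term has norm at most

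$$C\|\nabla v\|_\infty^{r-1}\big(\|\nabla v\|_\infty\|g\|_{H^s}\big)^\vartheta\big(\|\nabla g\|_\infty\|v\|_{H^s}\big)^{1-\vartheta}.$$

Young's inequality gives (13). ∎
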